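# Exact Worst-Case Rates of the Double Inertial Relaxed Tseng Algorithm for Uniformly Continuous Variational Inequalities in Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wei, Liu and Wang proved weak convergence, without a rate, of a double inertial relaxed Tseng algorithm with Armijo line search. We determine the worst case of the smallest residual among its first $N$ iterations, up to constants that depend only on the parameters of the algorithm. The operator has a prescribed normalized modulus of continuity $\omega$, and the starting points lie within unit distance of a dual solution. The order is $\omega(N^{-1/2})$ for quasimonotone operators in dimension at least two and for monotone operators in dimension at least three. For monotone operators in the plane it is $\omega(N^{-1})+N^{-1/2}$. These orders hold for all parameters admitted by Wei, Liu and Wang, and also without inertia or relaxation.

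**Keywords:** Tseng's algorithm; Armijo line search; quasimonotone mapping; modulus of continuity; lower bound

## 0 Introduction

Let $H$ be a real Hilbert space, $C\subseteq H$ a nonempty closed convex set and $A:H\to H$ a continuous operator. The variational inequality problem and its dual have the solution sets
$$S=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},\qquad S_D=\{x\in C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}.$$

The extragradient method of Korpelevich [1] projects twice in each iteration. Tseng [2] replaced the second projection by an explicit correction:
$$s_k=P_C(v_k-\lambda_kAv_k),\qquad v_{k+1}=s_k+\lambda_k(Av_k-As_k).$$
He also gave an Armijo-type search for $\lambda_k$ that needs no Lipschitz constant. Liu and Yang [3] treated quasimonotone Lipschitz operators, and Yao et al. [4] studied double inertial steps.

Wei, Liu and Wang [5] combined these devices in the method recalled below as Algorithm 1. They proved weak convergence for quasimonotone, uniformly continuous and sequentially weakly continuous operators, provided that $S_D\ne\varnothing$ and only finitely many zeros of $A$ in $C$ lie outside $S_D$. The inertial terms are meant to speed up the method, but their theorem gives no rate.

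For monotone Lipschitz problems, the residual bound $O(N^{-1/2})$ for Tseng's method is due to Monteiro and Svaiter [6]. Bilinear examples show that this order is sharp for the constant-step extragradient method [7]. For generalized monotone $\nu$-Hölder operators, Dang and Lan [8] proved the iteration bound $O(\varepsilon^{-2/\nu})$ for an extragradient method with line search. Recent work treats Tseng-type schemes for Hölder monotone inclusions [9] and backtracking for locally Lipschitz operators [10]. We know of no matching lower bound for the Armijo version of Tseng's method on non-Lipschitz problems.

This paper finds the exact order for every modulus of continuity and every dimension at least two. Table 1 summarizes the result, which is stated precisely in Theorem 3.

**Table 1 Worst-case order of the smallest residual in $N$ iterations of Algorithm 1 under Assumptions (A)–(C)**

| Operator | Dimension | Modulus $\omega$ | Hölder exponent $\nu$ |
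|---|---|---|---|
| quasimonotone | $\ge2$ | $\omega(N^{-1/2})$ | $N^{-\nu/2}$ |
| monotone | $\ge3$ | $\omega(N^{-1/2})$ | $N^{-\nu/2}$ |
| monotone | $2$ | $\omega(N^{-1})+N^{-1/2}$ | $N^{-\min\{\nu,1/2\}}$ |

The general upper bound extends the argument of Ref. [8] in a routine way. The new results are the lower bounds and the planar upper bound.

In $\mathbb R^3$, one coordinate can rest at a spurious fixed point of Tseng's correction and force short steps, while the other two rotate. In the plane monotonicity prevents this. A run that does not circle the solution has bounded length, and a run that circles it with little progress forces the operator to be nearly a rotation along the way. The length estimate is in the spirit of the theorem of Daniilidis et al. [11] on planar self-contracted curves, although our iterates need not be self-contracted.

## 1 Preliminaries

Let $N_C$ be the normal cone of $C$. The residual of $x\in C$ is
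$$\operatorname{res}(x)=\operatorname{dist}(0,Ax+N_C(x)).$$
It vanishes exactly on $S$, dominates $\|x-P_C(x-Ax)\|$, and equals $\|Ax\|$ when $C=H$. We identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product.

**Definition 1** The operator $A$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$. It is quasimonotone if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$.

**Definition 2** A modulus is a continuous nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$, $\omega(t)/t$ is nonincreasing, and $\omega(t)=t$ for $t\ge1$.

Every uniformly continuous operator on $H$ has such a modulus after multiplication by a positive constant. The Hölder case is $\omega(t)=\max\{t^\nu,t\}$ with $0<\nu\le1$. The definition gives
$$\omega(t)\ge t,\qquad \omega(t)\ge\omega(\delta)\min\{1,t/\delta\}\qquad(t\ge0,\ \delta>0).\tag{1}$$

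**Lemma 1** [12] For $h\in H$, the quantity $\|h-P_C(h-\lambda Ah)\|$ is nondecreasing in $\lambda>0$, and its quotient by $\lambda$ is nonincreasing.

The next lemma, needed only in Example 3, adapts the nested-interval argument for lacunary sequences of Pollington [13] and de Mathan [14].

**Lemma 2** Given $q>1$ and $K_0\ge1$, there is $\eta\in(0,1/8)$ with the following property. For each $L\in(0,1]$ there is $j_0$, and then for each $M\in\mathbb N$ there is $\varrho>0$, such that the following holds. If finitely many $C^1$ functions $\psi_j$, $j>j_0$, on an interval of length $L$ satisfy
$$q^j/K_0\le|\psi_j'|\le K_0q^j,$$
then the interval contains $M$ points, pairwise at least $\varrho$ apart, at which $\operatorname{dist}(\psi_j,\mathbb Z)>2\eta$ for all these $j$.

**Proof** Choose $n$, $\eta$ and $j_0$ with
$$q^n\ge8\big(n(K_0+2)+1\big),\qquad 4\eta K_0n(K_0+2)q^n\le\tfrac12,\qquad q^{-j_0}\le L.$$
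Let $U$ be a subinterval of length $q^{-m-n}$, where $m\ge j_0$. For $m<j\le m+n$, the function $\psi_j$ is monotone and varies by at most $K_0$ on $U$. It therefore excludes at most $K_0+2$ intervals, each of length at most $4\eta K_0q^{-m}$.

At least half of $U$ remains, and the remainder has a component of length at least $4q^{-n}|U|$. This component contains two intervals of length $q^{-n}|U|$ separated by that distance. Repeat with $m=j_0,j_0+n,\ldots$, keeping both intervals in the first $M$ rounds and one afterwards. ∎

## 2 Algorithm and Rate Analysis

**Assumptions:**

(A) There is $x^*\in S_D$ with $\|v_0-x^*\|\le1$ and $\|v_1-x^*\|\le1$.

(B) $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y\in H$, where $\omega$ is a modulus.

(C) $\sigma,\theta_k\in[0,1]$, $\xi_k\in(0,1]$, $\theta_k\to\theta$ and $\xi_k\to\xi>0$. The numbers $a_k=(1-\xi_k)\sigma+\xi_k\theta_k$ satisfy $\bar a:=\sup_ka_k<1$. With $a=\lim a_k$, $\kappa=a/(1-a)$ and $c=\xi/(1-a)$,
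$$c\,(1+2|\kappa-\theta|)\le1.\tag{2}$$

**Algorithm 1** [5]

*Initialization:* Choose $\gamma>0$, $l,\mu\in(0,1)$ and $v_0,v_1\in H$.

*Step 1:* Put $d_k=v_k-v_{k-1}$ and $h_k=v_k+\theta_kd_k$.

*Step 2:* Let $\lambda_k$ be the first of $\gamma l,\gamma l^2,\ldots$ for which $s_k=P_C(h_k-\lambda_kAh_k)$ satisfies
$$\lambda_k\|Ah_k-As_k\|\le\mu\|h_k-s_k\|.\tag{3}$$

*Step 3:* Put $u_k=s_k+\lambda_k(Ah_k-As_k)$ and $v_{k+1}=(1-\xi_k)(v_k+\sigma d_k)+\xi_ku_k$.

The point $s_k$ is recomputed for each trial step, as in the proof of Lemma 9 of Ref. [5]. The search terminates. Indeed, if $h_k\notin C$, only the left side of (3) tends to zero with the step. If $h_k\in C$, divide (3) by the step and use continuity and Lemma 1.

**Remark 1** Tseng's method, with $\sigma=\theta_k=0$ and $\xi_k=1$, satisfies (C). So do all parameters of Ref. [5]. There $\theta_k$ and $\xi_k$ are nondecreasing and, for some $\beta>2$,
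$$0\le\sigma<\min\{1-\sqrt{2/\beta},\theta_1\},\qquad\theta_k\le1,\qquad0<\xi_k<1/(1+\beta).$$
Since $1-a_k\ge(1-\xi_k)(1-\sigma)$, we have $\bar a<1$ and $c<(1-\sigma)/2$. If $\kappa\ge\theta$, then (2) follows from
$$1+2\kappa=\frac{2+2c(\theta-\sigma)}{1-\sigma}-1\le\frac2{1-\sigma}.$$
If $\kappa<\theta$, then $\kappa\ge c\theta$ bounds the left side of (2) by $c(3-2c)\le1$.

Assumptions (A)–(C) hold throughout this section. The letter $K$ denotes positive constants that depend only on $\gamma,l,\mu,\sigma,\{\theta_k\},\{\xi_k\}$ and may change from line to line. The same applies to the constants in $O(\cdot)$ and $\asymp$.

Put
$$w_k=h_k-s_k,\qquad G_k=h_k-u_k,\qquad g_k=G_k/\lambda_k,\qquad\rho_k=\|w_k\|+\|d_k\|.$$
Then $g_k\in As_k+N_C(s_k)$, and hence $\langle G_k,s_k-x^*\rangle\ge0$. Moreover,
$$d_{k+1}=a_kd_k-\xi_kG_k,\qquad\|G_k-w_k\|\le\mu\|w_k\|.\tag{4}$$
In particular $(1-\mu)\|w_k\|\le\|G_k\|\le2\|w_k\|$. Summing geometric series gives
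$$\sum_{k=m}^{n}\rho_k\le K\Big(\|d_m\|+\sum_{k=m}^{n}\|G_k\|\Big).\tag{5}$$

Call $k$ *full* if $\lambda_k=\gamma l$, and *backtracking* otherwise. In the second case let $t_k=P_C(h_k-l^{-1}\lambda_kAh_k)$ be the last rejected point.

**Lemma 3** If $k$ is backtracking, then
$$\|h_k-t_k\|\le\|w_k\|/l,\qquad\|Ah_k-At_k\|\ge\mu l\|g_k\|/2.\tag{6}$$
Consequently $\operatorname{res}(s_k)\le K\omega(\|w_k\|)$ for all $k$. For full $k$, $\operatorname{res}(s_k)\le K\|w_k\|$.

**Proof** Lemma 1 gives $\|w_k\|\le\|h_k-t_k\|\le\|w_k\|/l$. The rejection of $t_k$ then gives $\|Ah_k-At_k\|>\mu l\|w_k\|/\lambda_k$, which proves (6). The other claims follow from $\operatorname{res}(s_k)\le\|g_k\|\le2\|w_k\|/\lambda_k$, (B) and (1). ∎

We absorb the momentum with weights of the kind used by Attouch and Cabot [15]. Set
$$\kappa_k=\sum_{j\ge k}a_k\cdots a_j,\qquad c_k=\xi_k(1+\kappa_{k+1}),\qquad z_k=v_k+\kappa_kd_k.$$
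Then $\kappa_k\to\kappa$, $c_k\to c$, $c_k\asymp1$ and $z_{k+1}=z_k-c_kG_k$.

**Lemma 4** There are $b,b_0>0$ and $k_0$, depending only on the parameters, such that $E_k(y)=\|z_k-y\|^2+b\|d_k\|^2$ satisfies
$$E_{k+1}(y)\le E_k(y)-2c_k\langle G_k,s_k-y\rangle-b_0\rho_k^2\qquad(y\in H,\ k\ge k_0).\tag{7}$$
Furthermore, $E_{k_0}(x^*)\le K$ and $\sum_{k\ge1}\rho_k^2\le K$.

**Proof** Dropping the index on vectors, the quantity $E_{k+1}(y)-E_k(y)+2c_k\langle G,s-y\rangle$ equals
$$-2c_k\langle G,w+(\kappa_k-\theta_k)d\rangle+c_k^2\|G\|^2+b\|a_kd-\xi_kG\|^2-b\|d\|^2.$$
Replacing the parameters by their limits changes this by $o(1)\rho_k^2$. By (4) and convexity,
$$2\langle G,w\rangle\ge\|G\|^2+(1-\mu^2)\|w\|^2,\qquad\|ad-\xi G\|^2\le a\|d\|^2+(1-a)c^2\|G\|^2.$$
Also $2c|\langle G,d\rangle|\le c^2\|G\|^2+\|d\|^2$. Take $b_1=(1-\mu^2)/(8c)$ and $b=(|\kappa-\theta|+b_1)/(1-a)$. By (2), the limiting expression is at most
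$$-c(1-\mu^2)\|w\|^2+b_1c^2\|G\|^2-b_1\|d\|^2\le-\tfrac c2(1-\mu^2)\|w\|^2-b_1\|d\|^2.$$
This proves (7), using only the relations (4).

For every $k$ we also have $\|u_k-x^*\|^2\le\|h_k-x^*\|^2-(1-\mu^2)\|w_k\|^2$. One iteration therefore multiplies $\max\{\|v_k-x^*\|,\|v_{k-1}-x^*\|\}$ by at most $3$. Thus $\rho_k\le K$ for $k\le k_0$, and $E_{k_0}(x^*)\le K$. Summing (7) with $y=x^*$ completes the proof. ∎

**Theorem 1** Under (A)–(C), $\min_{k\le N}\operatorname{res}(s_k)\le K\omega(N^{-1/2})$.

**Proof** By Lemma 4, some $k\le N$ has $\|w_k\|\le KN^{-1/2}$. Apply Lemma 3 and (1). ∎

For the rest of this section, $H=\mathbb C$ and $A$ is monotone. Translate so that $x^*=0$, and put $e_k=E_k(0)$ and $\Delta_k=e_k-e_{k+1}$. By (7),
$$\rho_k^2+\langle G_k,s_k\rangle\le K\Delta_k\qquad(k\ge k_0).$$

Let $\alpha>0$ be a sufficiently small constant. Until the last part of the proof of Lemma 7, the constants $K$ do not depend on $\alpha$. An *epoch* is a finite interval $I$ of indices, beginning at some $k_1\ge k_0$ with $e_{k_1}>0$, such that $\sum_{k\in I}\Delta_k\le\alpha^2e_{k_1}$.

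Lemmas 5–7 concern a single epoch and do not use (B). Replacing $A$ by $A(R\,\cdot)/R$ and dividing $C$ and the iterates by $R$ preserves the algorithm, so we may assume $e_{k_1}=1$.

For $k\in I$ we then have $\rho_k=O(\alpha)$. The points $z_k,z_{k+1},h_k,s_k$, and $t_k$ when defined, lie within $O(\rho_k)$ of each other. Their absolute values are $\sqrt{e_k}+O(\rho_k)=1+O(\alpha)$.

Call $k\in I$ *flat* if $\langle G_k,s_k\rangle<\alpha|G_k|$, and *steep* otherwise. Then
$$|G_k|\le K\Delta_k/\alpha\quad(k\text{ steep}),\qquad\sum_{k\text{ steep}}|G_k|\le K\alpha.\tag{8}$$
Each flat $k$ has an orientation $o_k=\pm1$ for which $G_k/|G_k|=-o_k\,is_k/|s_k|+O(\alpha)$. Choose real arguments $\varphi_k$ of $z_k$ with $\varphi_{k+1}-\varphi_k=O(|G_k|)$. For flat $k$,
$$\varphi_{k+1}-\varphi_k=o_kc_k|G_k|\,(1+O(\alpha)).\tag{9}$$

Relations (8) and (9) give the following *crossing property*. If $\varphi_k$ passes from below to above an interval of length $1/100$, that interval contains $\varphi_k$ for some flat $k$ with $o_k=1$. For a downward passage the same holds with $o_k=-1$.

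**Lemma 5** If $\max_I\varphi_k-\min_I\varphi_k\le7$, then $\sum_{k\in I}|G_k|\le K$.

**Proof** Let $k$ be flat, $|y|=1+O(\alpha)$ and $\psi=o_k(\arg y-\arg s_k)\in[-1,1]$. Then
$$\frac{\langle G_k,s_k-y\rangle}{|G_k|}=|y|\sin\psi+O(\alpha)\Big(|\psi|+\big||y|-|s_k|\big|\Big).\tag{10}$$
Consequently there is a constant $K_1$ such that
$$\arg s_k-\arg s_j\le K_1\alpha\big||s_k|-|s_j|\big|\tag{11}$$
whenever $o_k=1$, $o_j=-1$ and $|\arg s_k-\arg s_j|\le1$. Otherwise (10) would make both $\langle g_k,s_k-s_j\rangle$ and $\langle g_j,s_j-s_k\rangle$ negative, contrary to the monotonicity of $A+N_C$.

Partition the real line into intervals of length $3/100$. None is crossed by $\varphi_k$ in both directions. For such an interval, the crossing property would give a positive orientation in its top third and a negative one in its bottom third, contradicting (11). Each interval is therefore crossed at most once.

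Cut $I$ successively into maximal pieces on which $\varphi_k$ stays within $1/10$ of its initial value. An interval of the partition is crossed between the beginnings of any two consecutive pieces, so there are $O(1)$ pieces. It suffices to treat one of them.

On this piece all $\arg s_k$ lie in an interval $[\varphi^-,\varphi^-+1/2]$. Using only indices of the piece, define
$$\chi(r)=\max\Big(\{\varphi^-\}\cup\big\{\arg s_k-K_1\alpha\big|r-|s_k|\big|:\ o_k=1\big\}\Big).$$
This function is $K_1\alpha$-Lipschitz. By (11), $o_k(\chi(|s_k|)-\arg s_k)\ge0$ for every flat $k$, so the curve $\arg x=\chi(|x|)$ separates the two orientations. Put
$$y_k=\sqrt{e_k}\exp\big(i\chi(\sqrt{e_k})\big),\qquad\Phi_k=\sqrt{E_k(y_k)}.$$

For flat $k$, the angle $\psi_k=o_k(\arg y_k-\arg s_k)$ satisfies $\psi_k\ge-K\alpha\rho_k$. Hence (10) gives
$$\langle G_k,s_k-y_k\rangle\ge|G_k|\big(|\psi_k|/2-K\alpha\rho_k\big).$$
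Since $\Phi_k\le K(|\psi_k|+\rho_k)$, inequality (7) yields, for small $\alpha$,
$$\Phi_k^2-E_{k+1}(y_k)\ge c_k|G_k||\psi_k|+\tfrac12b_0\rho_k^2\ge|G_k|\Phi_k/K.$$
Thus $\Phi_k>0$ and $\sqrt{E_{k+1}(y_k)}\le\Phi_k-|G_k|/K$.

For steep $k$, the recursions for $z_k$ and $d_k$ give $\sqrt{E_{k+1}(y_k)}\le\Phi_k+K|G_k|$. Finally, $\sqrt{E_{k+1}(\cdot)}$ is $1$-Lipschitz and $|y_{k+1}-y_k|\le K\Delta_k$. Summing over the piece and using (8) and $\Phi_k\le K$ proves the claim. ∎

If the iterates make a complete turn instead, the backtracking points lie close to a single Lipschitz curve around the solution. This is the content of (13) below.

**Lemma 6** Suppose that $\max_I\varphi_k-\min_I\varphi_k>7$. After a reflection if necessary, there is $\Omega>0$ such that
$$o_k=1,\qquad|g_k|=\Omega\,(1+O(\alpha))\qquad(k\text{ flat}).\tag{12}$$
If $k$ and $j$ are both flat and backtracking, then
$$|e_k-e_j|\le K\big(\rho_k+\rho_j+\angle(z_k,z_j)\big),\tag{13}$$
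where $\angle$ denotes the angle in $[0,\pi]$.

**Proof** By the crossing property, after a rotation there are points $x_1,\ldots,x_4$ among the flat $s_k$ with $|x_m-i^m|\le1/50$. Their convex hull, and hence $C$, contains the disc of radius $1/2$ about $0$.

For flat $k$ write $g_k=As_k+n_k$ with $n_k\in N_C(s_k)$. Since $\langle As_k,s_k\rangle\ge0$, we get $|n_k|\le2\langle n_k,s_k\rangle\le2\alpha|g_k|$. Therefore
$$As_k=-i\Omega_ks_k+O(\alpha|\Omega_k|),\qquad\text{where }\Omega_k=o_k|g_k|.$$

Let $\Omega^{(m)}$ be these numbers for the four points, and let $\Omega$ be the one of largest absolute value. We may assume $\Omega>0$. With indices taken modulo $4$, monotonicity gives
$$0\le\big(\Omega^{(m)}-\Omega^{(m+1)}\big)\langle ix_m,x_{m+1}\rangle+K\alpha\Omega,$$
and $\langle ix_m,x_{m+1}\rangle\ge1/2$. Going around the cycle shows that $\Omega^{(m)}=\Omega(1+O(\alpha))$ for all $m$.

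The operator $Bx=Ax+i\Omega x$ is monotone, and $|Bx_m|\le K\alpha\Omega$. For $|x|\le2$ it follows that
$$\tfrac12|Bx|\le\max_m\langle Bx,x_m\rangle\le\langle Bx,x\rangle+K\alpha\Omega.\tag{14}$$
For flat $k$ we have $\langle Bs_k,s_k\rangle\le\alpha|\Omega_k|$ and $Bs_k=i(\Omega-\Omega_k)s_k+O(\alpha|\Omega_k|)$. Thus (14) proves (12) and also $|Bs_k|\le K\alpha\Omega$.

Now let $k$ and $j$ be flat and backtracking. By (6) and (12), $|Bh_k-Bt_k|\ge\mu l\Omega/4$. Hence some $x\in\{h_k,t_k\}$ satisfies $|Bx|\ge\mu l\Omega/8$. For small $\alpha$, (14) shows that $n=Bx-Bs_j$ satisfies $\langle n,x\rangle\ge|n|/3>0$.

Monotonicity gives $\langle n,s_j-x\rangle\le0$. Since $s_j$ differs from $|s_j|x/|x|$ by at most $2\angle(s_j,x)$, we obtain $|s_j|-|x|\le K\angle(s_j,x)$. This bounds $e_j-e_k$ by the right side of (13). Exchanging $k$ and $j$ completes the proof. ∎

**Lemma 7** If $|w_k|\ge\delta>0$ for every backtracking $k\in I$, then $I$ contains at most $K/\delta$ backtracking indices.

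**Proof** By Lemma 5 we may assume the hypothesis of Lemma 6. Put $\ell=\gamma l\Omega$. By (12), every flat step has $|G_k|\le2\ell$, and every full flat step has $|G_k|\ge\ell/2$. Hence (4) gives $|d_k|\le K\ell+X_k$, where
$$X_k=\bar a^{\,k-k_1}|d_{k_1}|+\sum_{k_1\le j<k,\ j\text{ steep}}\bar a^{\,k-1-j}|G_j|,\qquad\sum_{k\in I}X_k\le K\alpha.$$

Call $k$ *regular* if it is flat and backtracking and $X_k\le|G_k|$. Regular indices satisfy $\rho_k\le K\ell$. The sum of $|G_k|$ over indices that are neither regular nor full and flat is at most $K\alpha$. These include at most $K/\delta$ backtracking indices, so it remains to count the regular ones.

Fix a small constant $L$, independent of $\alpha$. Cut $I$ into consecutive blocks with $L\le\sum|G_k|\le2L$ and a remainder with $\sum|G_k|<L$. We take $L$ so small that $\varphi_k$ varies by at most $1$ on a block. The remainder contains at most $K/\delta$ backtracking indices.

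Consider a block, and let $P=\sum\Delta_k$ be its energy drop. We claim that at least half of its regular indices satisfy
$$\rho_k\le KP.\tag{15}$$
For small $\alpha$, either the full flat steps or the regular steps contribute at least $L/3$ to $\sum|G_k|$. In the first case $KP\ge\sum|G_k|^2\ge L\ell/6$, and every regular index satisfies (15). In the second case, let $n$ be the number of regular indices. The Cauchy–Schwarz inequality gives $KP\ge L^2/(9n)$. By (5), the sum of $\rho_k$ over the block is at most $K$. At least half of the regular indices therefore have $\rho_k\le2K/n$, which proves the claim.

Now fix $\alpha$ and allow constants to depend on it. For each dyadic $\rho\in(\delta/2,1]$, divide the circle into $O(1/\rho)$ arcs of length at most $\rho$. Let $J$ consist of the regular indices in the blocks that satisfy (15), have $\rho\le\rho_k<2\rho$, and have $\arg z_k$ in one given arc. We show that $\#J\le K$.

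By (13), the energy drops by at most $K\rho$ between the first and last elements of $J$. By (15), each block meeting $J$ has a drop of at least $\rho/K$. All such blocks except two lie between those elements, so $J$ meets $O(1)$ blocks.

Let $m\le n$ be the first and last elements of $J$ in one block. Then $|\varphi_n-\varphi_m|\le\rho$. By (8), the steep steps between them have total length $O(\rho)$. All flat steps have the same orientation, so (9) gives $\sum_{k=m}^n|G_k|\le K\rho$. Then (5) gives $\sum_{k=m}^n\rho_k\le K\rho$, and the block contains $O(1)$ elements of $J$.

Summing over arcs and dyadic scales bounds the number of regular indices in the blocks by $\sum_\rho K/\rho\le K/\delta$. ∎

**Theorem 2** Let (A)–(C) hold, with $H=\mathbb R^2$ and $A$ monotone. Then
$$\min_{k\le N}\operatorname{res}(s_k)\le K\big(\omega(N^{-1})+N^{-1/2}\big).$$

**Proof** If at least $N/2$ indices $k\le N$ are full, Lemma 4 gives one with $|w_k|\le KN^{-1/2}$, and Lemma 3 applies. Otherwise let $\delta>0$ be the smallest $|w_k|$ over backtracking $k\le N$. There are at most $K/\delta$ backtracking indices below $k_0$, because $\delta\le K$.

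Starting from $k_1=k_0$, take the longest epoch within $\{k_1,\ldots,N\}$, possibly empty. Set aside the next index and restart after it. If $e_{k_1}=0$, all later $\rho_k$ vanish and we stop. At each restart $e_{k_1}$ has been multiplied by less than $1-\alpha^2$.

After undoing the normalization, Lemma 7 bounds the number of backtracking indices in an epoch by $K\sqrt{e_{k_1}}/\delta$. The same bound covers the index set aside: if it backtracks, then $\delta\le K\sqrt{e_{k_1}}$. Summing the geometric series gives $N/2\le K/\delta$. The conclusion follows from Lemma 3 and (1). ∎

## 3 Worst-Case Examples

Fix parameters satisfying (C), a modulus $\omega$ and $N\ge1$. In all examples $C=H$ and $x^*=0$. The test (3) then reads $\|Ah_k-As_k\|\le\mu\|Ah_k\|$, and $G_k=\lambda_kAs_k$.

**Lemma 8** There is $\eta_0>0$, depending only on $\bar a$, with the following property. Let $v_0=v_1\in\mathbb C\setminus\{0\}$ and $n\le N$. Suppose that, for $k\le n$,
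$$d_{k+1}=a_kd_k-\xi_k\zeta_kh_k,\qquad|\zeta_k|^2+|\operatorname{Re}\zeta_k|\le\eta_0/N.$$
Then $|v_k|$ and $|h_k|$ lie in $[|v_1|/2,\,2|v_1|]$ for $k\le n+1$.

**Proof** Normalize $|v_1|=1$, put $\tau=\eta_0/N$, and assume the conclusion up to $k\le n$. Then $|d_j|=O(\sqrt\tau)$ for $j\le k+1$. The numbers $m_j=\langle d_j,v_j\rangle$ satisfy
$$m_{j+1}=a_jm_j+|d_{j+1}|^2-\xi_j\big(\operatorname{Re}\zeta_j\,|h_j|^2-\theta_j\langle\zeta_jh_j,d_j\rangle\big)=a_jm_j+O(\tau).$$
Hence $m_j=O(\tau)$, and $|v_j|^2-|v_{j-1}|^2=2m_j-|d_j|^2=O(\tau)$. It follows that $|v_{k+1}|^2=1+O(\eta_0)$ and $|h_{k+1}|=|v_{k+1}|+O(\sqrt{\eta_0})$. This closes the induction for small $\eta_0$. ∎

Below, $\eta_1$ and $\eta_2$ are sufficiently small positive constants. Given $\delta\in(0,\mu/32]$, put $\varepsilon=\eta_1\omega(\delta)$, and let $\lambda$ be the largest of $\gamma l,\gamma l^2,\ldots$ with $\lambda\varepsilon\le\delta$. Either $\lambda=\gamma l$ or $\lambda\varepsilon>l\delta$. By (1), for small $\eta_1$, Assumption (B) follows from any estimate
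$$\|Ax-Ay\|\le K\varepsilon\big(t+\min\{1,t/\delta\}\big),\qquad t=\|x-y\|,\tag{16}$$
in which $K$ is independent of $\eta_1$.

The next lemma uses one extra coordinate to make the search return $\lambda$.

**Lemma 9** Let $(X,\iota)$ be $(\mathbb R,1)$ or $(\mathbb C,i)$, and put $y_*=\lambda\mu\varepsilon/2$. There is a nondecreasing $F:\mathbb R\to\mathbb R$ with $F(0)=0$ such that the monotone operator
$$A(x,y)=(4\varepsilon\iota x,\ F(y))$$
on $X\times\mathbb R$ satisfies (16) and has the following property. If $h_k=(x,y_*)$ with $1/4\le|x|\le1$, then $\lambda_k=\lambda$, $\|As_k\|\ge\varepsilon/2$ and
$$G_k=(\zeta x,0),\qquad\zeta=4\lambda\varepsilon\iota\,(1-4\lambda\varepsilon\iota).$$

**Proof** If $\lambda=\gamma l$, take $F=0$. Otherwise interpolate linearly between the values
$$F\big(-(l^{-1}-1)y_*\big)=-5\varepsilon,\qquad F(0)=0,\qquad F(y_*)=\mu\varepsilon/2,$$
and extend $F$ by constants. Its slopes are $O(1/\lambda)=O(\varepsilon/\delta)$, so (16) holds.

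In the second case, a trial step $\lambda'$ produces the last coordinate $y_*(1-\lambda'/\lambda)$. For $\lambda'\ge\lambda/l$, the last component of $A$ changes by $5\varepsilon+\mu\varepsilon/2>\|Ah_k\|$, and the trial is rejected.

In both cases, for the trial $\lambda$ the first component of $A$ changes by at most $16\lambda\varepsilon^2\le\mu\varepsilon/2$, and the last by at most $\mu\varepsilon/2$. Since $\|Ah_k\|\ge\varepsilon$, this trial is accepted. Finally, $As_k=(4\varepsilon\iota(1-4\lambda\varepsilon\iota)x,\,0)$, which gives the remaining claims. ∎

**Example 1** (monotone, dimension three) Take $(X,\iota)=(\mathbb C,i)$, $\delta=\eta_2N^{-1/2}$ and $v_0=v_1=(1/2,y_*)$. Then $|\zeta|^2+|\operatorname{Re}\zeta|\le K\delta^2\le\eta_0/N$.

By induction, Lemma 9 keeps the last coordinate of the iterates equal to $y_*$, while Lemma 8 keeps the first coordinate of $h_k$ in the annulus $1/4\le|x|\le1$. Hence
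$$\operatorname{res}(s_k)\ge\varepsilon/2\ge\omega(N^{-1/2})/K\qquad(k\le N).$$
The direct sum with the zero operator gives the same run in any Hilbert space of larger dimension.

**Example 2** (monotone, dimension two) Take $(X,\iota)=(\mathbb R,1)$, $\delta=\eta_2/N$ and $v_0=v_1=(1/2,y_*)$. Now $|\zeta|^2+|\operatorname{Re}\zeta|\le K\delta\le\eta_0/N$. The same induction gives $\operatorname{res}(s_k)\ge\omega(N^{-1})/K$ for $k\le N$.

For the other term in Theorem 2, use the standard slow rotation, as in Ref. [7]. Let $Ax=i\eta_2N^{-1/2}x$ on $\mathbb C$ and $v_0=v_1=1$. Every first trial is accepted, Lemma 8 applies, and $\operatorname{res}(s_k)\ge\eta_2N^{-1/2}/2$ for $k\le N$.

**Example 3** (quasimonotone, dimension two) Let $\delta=\eta_2N^{-1/2}$. If $\lambda=\gamma l$, then $F=0$ in Example 1, and deleting the last coordinate gives a planar example with the same residuals. Otherwise put $\delta_1=\lambda\varepsilon\asymp\delta$ and $q=1/l$. We construct
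$$Ax=i\varepsilon f(x)x,\qquad f:\mathbb C\to[1,4],$$
together with its run from $v_0=v_1=1$. Any such operator is quasimonotone, being a positive multiple of a monotone one. Its only zero is $0\in S_D$.

*The intended run.* At iteration $k$ we choose values $p_k\in[1,2]$ for $f(h_k)$ and $p_k'\in[p_k,(1+\mu/2)p_k]$ for $f(s_k)$. The trial step $\lambda q^j$ then produces the point
$$t_{k,j}=h_k(1-i\delta_1q^jp_k).$$
We set $s_k=t_{k,0}$ and $G_k=i\delta_1p_k's_k$. Since $\delta_1\le\mu/6$,
$$|p_k's_k-p_kh_k|\le(\mu/2+3\delta_1)p_k|h_k|\le\mu p_k|h_k|.$$
Thus the trial $\lambda$ passes the test and (4) holds. A larger trial is rejected if $f(t_{k,j})=4$, since then $|At_{k,j}|\ge2|Ah_k|$. The task is to keep these rejected points away from all the points $h_m$ and $s_m$.

For every choice of $p_k$ and $p_k'$, Lemma 8 gives $1/2\le|h_k|\le2$, and hence $\rho_k\asymp\delta$. Since $\langle G_k,s_k\rangle=0$, inequality (7) shows that $E_k(0)=|z_k|^2+O(\delta^2)$ drops by at least $\delta^2/K$ per step for $k\ge k_0$. Also, $\arg z_k$ decreases by an amount $\asymp\delta$ per step. After $k_0$, the visits of $h_k$ to a given disc of radius $\delta$ therefore occur within $O(1/\delta)$ consecutive steps, that is, within $O(1)$ turns. Consequently
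$$\text{every disc of radius }\delta\text{ contains }h_k\text{ for only }O(1)\text{ indices }k.\tag{17}$$

*Choice of the values.* If $\delta_1q^j>8$, then $|t_{k,j}|\ge4$, whereas $|h_m|,|s_m|\le3$. These trial points need no attention. For the other $j\ge0$,
$$\Big|\frac{\partial\arg t_{k,j}}{\partial p_k}\Big|=\frac{\delta_1q^j}{1+(\delta_1q^jp_k)^2}\asymp\delta q^j.$$
Moreover, $h_{k+1}$ is affine in $p_k'$ with derivative $-i(1+\theta_{k+1})\xi_k\delta_1s_k$. Hence $|\partial\arg h_{k+1}/\partial p_k'|\asymp\delta$.

Take an integer $n\asymp1/\delta$ so large that $n\arg s_k/2\pi$ and $n\arg h_{k+1}/2\pi$ sweep intervals of length at least $2$ as $p_k$ and $p_k'$, respectively, run through their ranges. Put
$$\Psi(x)=\operatorname{dist}(n\arg x/2\pi,\ \mathbb Z).$$
The functions $\psi_j=n\arg t_{k,j}/2\pi$ of $p_k$ satisfy the hypothesis of Lemma 2 with a constant $K_0$. Let $\eta$ be given by that lemma. There is a constant $L>0$ such that $\Psi(s_k)\le\eta$ on some interval of values $p_k$ of length $L$, and likewise $\Psi(h_{k+1})\le\eta$ on some interval of values $p_k'$ of length $L$. Let $j_0$ correspond to $L$.

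Call $h_k,t_{k,0},\ldots,t_{k,j_0}$ the *marked* points of iteration $k$. For a sufficiently small constant multiple $\delta'$ of $\delta$, we arrange inductively that:

1. $\Psi(h_k)\le\eta$ and $\Psi(s_k)\le\eta$;
2. $\Psi(t_{k,j})>2\eta$ whenever $j>j_0$ and $\delta_1q^j\le8$;
3. all marked points are pairwise at least $\delta'$ apart.

The point $h_1=1$ is admissible. Suppose that $h_k$ has been placed. By (17), only $O(1)$ earlier marked points can come within $\delta$ of the points still to be placed at this iteration. Each pair consisting of such a point and an index $j\le j_0$ excludes an interval of values $p_k$ of length $O(\delta'/\delta)$.

Take a constant $M$ larger than the number of these pairs. Lemma 2 gives $M$ values, $\varrho$-separated, for which $\Psi(s_k)\le\eta$ and condition 2 holds. If $\delta'/\delta$ is small, each excluded interval contains at most one of them, so an admissible $p_k$ remains. The marked points of iteration $k$ are automatically separated from each other by at least $\min\{1,q-1\}\delta_1/2$.

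Next choose $p_k'$ in the interval where $\Psi(h_{k+1})\le\eta$. Condition 3 excludes only a set of length $O(\delta'/\delta)<L$, so this is possible. The induction is complete.

*The operator.* By conditions 1–3, after decreasing $\delta'\asymp\delta$ if necessary, every $t_{k,j}$ with $j\ge1$ is at least $\delta'$ from the set $Y=\{h_m,s_m:m\le N\}$. Write $f_y$ for the value chosen at $y\in Y$, and define
$$f(x)=4-\max_{y\in Y}\,(4-f_y)\max\{0,\ 1-|x-y|/\delta'\}.$$
Then $f(y)=f_y$ on $Y$, and $f=4$ at all larger trial points. Algorithm 1 therefore follows the intended run.

The function $f$ is $O(1/\delta)$-Lipschitz and equals $4$ outside the disc of radius $4$, so (16) holds. Finally,
$$\operatorname{res}(s_k)\ge\varepsilon/2\ge\omega(N^{-1/2})/K\qquad(k\le N).$$

To state the final result, let $R_N^{\mathrm q}(H)$ be the supremum of $\min_{k\le N}\operatorname{res}(s_k)$ over all sets $C$, quasimonotone operators $A$ and starting points that satisfy (A) and (B). Define $R_N^{\mathrm m}(H)$ in the same way with monotone operators.

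**Theorem 3** Fix parameters satisfying (C). For every modulus $\omega$ and every $N\ge1$,
$$\begin{aligned}
R_N^{\mathrm q}(H)&\asymp\omega(N^{-1/2})&&\text{if }\dim H\ge2,\\
R_N^{\mathrm m}(H)&\asymp\omega(N^{-1/2})&&\text{if }\dim H\ge3,\\
R_N^{\mathrm m}(H)&\asymp\omega(N^{-1})+N^{-1/2}&&\text{if }\dim H=2.
\end{aligned}$$
The constants depend only on the parameters. The lower bounds are attained by unconstrained problems that satisfy all the assumptions on the operator in Ref. [5].

**Proof** Theorems 1 and 2 give the upper bounds, and Examples 1–3 give the lower bounds. Each operator in the examples is uniformly continuous and depends on finitely many coordinates, so it maps weakly convergent sequences to strongly convergent ones. It is quasimonotone, and all its zeros belong to the nonempty set $S_D$. ∎

## 4 Conclusions

The convergence theorem of Ref. [5] can be supplemented by the bound $O(\omega(N^{-1/2}))$ on the smallest residual. Under its hypotheses, no better order holds in any dimension at least two. Monotonicity improves the order only in the plane, where every Hölder exponent $\nu\ge1/2$ gives the same order as Lipschitz continuity. In each case the order is that of Tseng's method with the same line search, so the inertia and relaxation allowed in Ref. [5] can affect only the constants.

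The lower bounds concern Algorithm 1 and not all first-order methods. The operators and starting points that attain them may depend on $N$. The exact order in dimension one is not determined here.
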